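# Monotone Missing Data: A Short Proof of the Curse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Missingness is monotone when the absence of one measurement forces the absence of another. In graphical missing data models, this property can destroy identifiability: Tikka and Karvanen showed that the distribution of a variable is not identifiable if a self-censoring path joins the variable to its own response indicator. Their proof computes two full laws and compares them pattern by pattern. We give a coupling proof in which only values that are never recorded are changed, so that no observed data law has to be computed. The argument allows arbitrary state spaces and arbitrary further monotonic relationships in the graph. It also shows that any two positive distributions of the variable can give rise to the same observed data law.

## 1 Introduction

Many studies collect data in stages, with each stage open only to those who completed the previous one. For instance, if a questionnaire must be returned before a clinical examination is scheduled, a missing questionnaire entails a missing examination. Missingness of this kind is called monotone.

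Graphical models are a standard way to express assumptions about missing data. Mohan et al. (2013) showed that the distribution of a variable is not identifiable when the variable is a parent of its own response indicator. Bhattacharya et al. (2020) found a second obstacle to full law identification, the colluder, and Nabi et al. (2020) proved that there are no others in directed acyclic graphs (DAGs) when every missingness pattern has positive probability. More recently, Karvanen (2026) developed operations that extend nonidentifiability constructions from small graphs to larger ones. These also assume positivity, and Karvanen points out that nonidentifiability under positivity does not imply nonidentifiability under monotone missingness.

The monotone case was studied by Tikka and Karvanen (2025). They derived identification formulas for certain colluders by short applications of the chain rule. They also discovered a new obstacle, the self-censoring path (their Theorem 6), whose bivariate case had been considered by Mohan (2022). Their proof of this theorem is the only general one that we know of. It parametrizes two models along the path, multiplies out the full laws, compares the observed data laws in three classes of missingness patterns, and counts monotone patterns to separate the marginal distributions.

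In this paper, we prove the theorem without these computations and without using any earlier nonidentifiability result. We generate each response indicator from a coin of its own, and we overwrite the variable of interest whenever the coin of the first indicator on the path shows zero. The overwritten values are never recorded.

The ingredients are familiar. The freedom to change the distribution of unrecorded values underlies worst-case bounds (Manski, 1989) and pattern-mixture models (Little, 1993; Molenberghs et al., 2008). Individual noise variables come from structural causal models (Pearl, 2009), and filling the rest of a graph with independent variables is routine (e.g., Tikka and Karvanen, 2025; Saki and Faghihi, 2026). Our contribution is to choose the event on which values are overwritten so that the distribution stays in the model, whatever else the graph contains.

Section 2 defines missing data models, and Section 3 defines identifiability. Section 4 introduces the argument by an example and states the results, and Section 5 is a discussion. The complete proof is in Appendix A.

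## 2 Missing Data Models

We follow the notation of Tikka and Karvanen (2025). Bold letters stand for sets of variables, and $\operatorname{pa}(V)$ is the set of parents of a vertex $V$. The *data variables* consist of the fully observed variables $\mathbf O$ and the partially observed variables $\mathbf X^{(1)}$. Every $X^{(1)}\in\mathbf X^{(1)}$ comes with a binary *response indicator* $R_X\in\mathbf R$ and a *proxy* $X\in\mathbf X$, where

$$
X=\begin{cases}X^{(1)} & \text{if } R_X=1,\\ \mathrm{NA} & \text{if } R_X=0.\end{cases}\tag{1}
$$

We call $p(\mathbf O,\mathbf X^{(1)},\mathbf R)$ the *full law*, $p(\mathbf O,\mathbf X^{(1)})$ the *target law*, and $p(\mathbf O,\mathbf X,\mathbf R)$ the *observed data law*.

Each data variable has at least two possible values, and a distribution is *positive* if it gives positive probability to every value. We use the language of discrete variables. For other variables, probabilities are to be read as densities and sums as integrals.

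In a *missing data DAG* (m-DAG) $\mathcal G$, no data variable descends from a response indicator, and each proxy $X$ has the parents $X^{(1)}$ and $R_X$ and no children. Since (1) determines the proxies, we leave them out when describing graphs. A full law *factorizes* according to $\mathcal G$ if

$$
p(\mathbf O,\mathbf X^{(1)},\mathbf R)=\prod_{V\in\mathbf O\cup\mathbf X^{(1)}\cup\mathbf R}p(V\mid\operatorname{pa}(V)).\tag{2}
$$

**Definition 1.** A *monotonic relationship* $R'\ge R$ on an edge $R'\to R$ between response indicators is the assumption that $R'=0$ and $R=1$ never occur together. We then write $R'\overset{\ge}{\to}R$ and call $R'$ a *monotone parent* of $R$. The set of monotone parents of $R$ is $\operatorname{mp}(R)$. A value assignment $\mathbf r$ to $\mathbf R$ is *admissible* if it satisfies all assumed monotonic relationships.

## 3 Identifiability in Missing Data Models

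Fix an m-DAG $\mathcal G$ and a set of monotonic relationships on its edges. The *model* $\mathcal M$ consists of the full laws that factorize as in (2), obey these relationships, and satisfy positivity. Here positivity means that $p(\mathbf o,\mathbf x,\mathbf r)>0$ whenever $\mathbf r$ is admissible and $\mathbf x$ is consistent with $\mathbf r$. The laws that we construct have the stronger property

$$
p(\mathbf o,\mathbf x^{(1)},\mathbf r)>0\quad\text{for all }\mathbf o,\ \mathbf x^{(1)}\text{ and all admissible }\mathbf r,\tag{3}
$$

so the results hold under either convention.

**Definition 2.** A function of the full law is *identifiable* if it takes the same value on any two members of $\mathcal M$ that have the same observed data law.

An edge $X^{(1)}\to R_X$ is called *self-censoring*, and a structure $X^{(1)}\to R_Y\leftarrow R_X$ is called a *colluder*. In the absence of monotonic relationships, the full law is identifiable exactly when $\mathcal G$ contains neither (Nabi et al., 2020). We use this criterion only for comparison.

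## 4 Identifiability Lost under Monotonicity

We start from the bivariate m-DAG

$$
X^{(1)}\to Y^{(1)}\to R_X\overset{\ge}{\to}R_Y,\tag{4}
$$

whose full law would be identifiable without monotonicity. Let $X^{(1)}$, $Y^{(1)}$, $R_X$ and $B$ be independent fair coins with values in $\{0,1\}$, and put $R_Y=BR_X$. Now overwrite $Y^{(1)}$ with an independent biased coin whenever $R_X=0$. On this event $R_Y=0$, so no record changes, although $Y^{(1)}$ is no longer fair. The only change to the factorization is that $R_X$ now depends on $Y^{(1)}$, which the graph permits. Hence $p(Y^{(1)})$ is not identifiable.

The event on which we overwrite must be chosen with care. Using $\{R_Y=0\}$ would make $R_Y$ depend on $Y^{(1)}$ given $R_X=1$, which (4) forbids. The event $\{R_X=0\}$ can fail in larger graphs: if $R_X$ has a monotone parent $R_Z$ that has no parents, overwriting creates a forbidden dependence between $Y^{(1)}$ and $R_Z$. The remedy is to write $R_X=B'R_Z$ with a new coin $B'$ and to overwrite only when $B'=0$. The coin $B'$ enters only the equation of $R_X$, so the edge $Y^{(1)}\to R_X$ accounts for all of the new dependence. This choice works in every graph and proves the following theorem, as we verify in Appendix A.

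**Theorem 1** (Tikka and Karvanen, 2025, Theorem 6). *Suppose that for some $k\ge1$ the m-DAG $\mathcal G$ contains the self-censoring path*

$$
X_k^{(1)}\to R_{X_1}\overset{\ge}{\to}R_{X_2}\overset{\ge}{\to}\cdots\overset{\ge}{\to}R_{X_k}.
$$

*Then $p(X_k^{(1)})$ is not identifiable. Consequently, neither is the target law nor the full law.*

No restriction is placed on the other vertices, edges or monotonic relationships. Biasing one coin in the proof gives a stronger conclusion.

**Corollary 1.** *Under the assumptions of Theorem 1, let $\pi_1$ and $\pi_2$ be any two positive distributions of $X_k^{(1)}$. There are $p_1,p_2\in\mathcal M$ with the same observed data law such that $p_i(X_k^{(1)})=\pi_i$ for $i=1,2$.*

Thus no feature of $p(X_k^{(1)})$ that varies over positive distributions, such as a mean or a quantile, is identifiable.

## 5 Discussion

The coupling shows that the path matters only through the implication that $R_{X_1}=0$ forces $R_{X_k}=0$. Its length and the number of missingness patterns are irrelevant.

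The construction also explains the parameters in the original proof. Along the path, the two laws of Tikka and Karvanen (2025) arise from (5) below when $p(B_S=1)=2\gamma(1-\gamma)$, $\mu$ is a fair coin, and $\nu$ is proportional to $(\gamma^2,(1-\gamma)^2)$ or to its reversal. Once they are generated in this way, there is no need to compare their observed data laws. The original proof takes the product of the factors outside the path to be constant, which requires an adjustment when further monotonic relationships are assumed. Equation (5) treats all such relationships at once.

Overwriting unrecorded values is useful for other structures as well. Tikka and Karvanen (2025) hypothesized that the self-censoring path is the only new obstacle created by monotonicity. Appendix B, which is independent of the proof of Theorem 1, shows that this is not so for the full law. The example does not address the corresponding question for the target law.

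## References

Bhattacharya, R., Nabi, R., Shpitser, I., and Robins, J. M. (2020). Identification in missing data models represented by directed acyclic graphs. *Proceedings of the 35th Uncertainty in Artificial Intelligence Conference*, PMLR 115, 1149–1158.

Karvanen, J. (2026). Proving nonidentifiability in causal inference and missing data problems by extending elementary constructions. arXiv:2612.11242.

Little, R. J. A. (1993). Pattern-mixture models for multivariate incomplete data. *Journal of the American Statistical Association*, 88(421), 125–134.

Manski, C. F. (1989). Anatomy of the selection problem. *Journal of Human Resources*, 24(3), 343–360.

Mohan, K. (2022). Causal graphs for missing data: A gentle introduction. In *Probabilistic and Causal Inference*, 655–666. ACM.

Mohan, K., Pearl, J., and Tian, J. (2013). Graphical models for inference with missing data. *Advances in Neural Information Processing Systems*, 26.

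Molenberghs, G., Beunckens, C., Sotto, C., and Kenward, M. G. (2008). Every missingness not at random model has a missingness at random counterpart with equal fit. *Journal of the Royal Statistical Society, Series B*, 70, 371–388.

Nabi, R., Bhattacharya, R., and Shpitser, I. (2020). Full law identification in graphical models of missing data: Completeness results. *Proceedings of the 37th International Conference on Machine Learning*, PMLR 119, 7153–7163.

Pearl, J. (2009). *Causality*, 2nd edition. Cambridge University Press.

Saki, A. and Faghihi, U. (2026). The permutation model for finite missing-data tables. arXiv:2612.04829.

Tikka, S. and Karvanen, J. (2025). Monotone missing data: A blessing and a curse. *Transactions on Machine Learning Research*. arXiv:2411.03848.

## A Proofs for Section 4

**Proof of Theorem 1.** Write $Y=X_k$ and $S=R_{X_1}$, and let $\mu$ and $\nu$ be positive distributions of $Y^{(1)}$. Draw independently $U\sim\mu$, $U'\sim\nu$, a fair coin $B_R\in\{0,1\}$ for every $R\in\mathbf R$, and every data variable other than $Y^{(1)}$ from a fixed positive distribution. Taking the response indicators in a topological order, set

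$$
R=B_R\prod_{R'\in\operatorname{mp}(R)}R',
\qquad\qquad
Y^{(1)}=\begin{cases}U & \text{if } B_S=1,\\ U' & \text{if } B_S=0.\end{cases}\tag{5}
$$

If $B_S=0$, then $S=0$, so $R_Y=0$ along the path and $Y=\mathrm{NA}$. Thus $(\mathbf O,\mathbf X,\mathbf R)$ does not involve $U'$, and the observed data law is the same for every $\nu$. On the other hand, $p(Y^{(1)})=(\mu+\nu)/2$ changes with $\nu$.

It remains to see that these laws belong to $\mathcal M$. The data variables are mutually independent. Given the data variables, the coins are independent, and all are fair except possibly $B_S$, whose distribution depends only on $Y^{(1)}\in\operatorname{pa}(S)$. By (5), the distribution of each $R$ given the data variables and the earlier indicators therefore depends only on $\operatorname{pa}(R)$, and the chain rule gives (2). The products in (5) enforce all monotonic relationships. Finally, every combination of data values and coin values has positive probability, and if the coins show an admissible $\mathbf r$, then $\mathbf R=\mathbf r$. This gives (3). $\square$

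**Proof of Corollary 1.** The preceding proof applies equally when $p(B_S=1)=\varepsilon\in(0,1)$, in which case $p(Y^{(1)})=\varepsilon\mu+(1-\varepsilon)\nu$. Let $m=\frac12\min(\pi_1,\pi_2)$ pointwise, and let $\varepsilon=\sum_y m(y)\in(0,\frac12]$. Then $\mu=m/\varepsilon$ and $\nu_i=(\pi_i-m)/(1-\varepsilon)$ are positive distributions, and the choice $\nu=\nu_i$ gives $p(Y^{(1)})=\pi_i$. $\square$

## B Nonidentifiability construction without a self-censoring path

Consider the m-DAG with binary data variables $X^{(1)},Y^{(1)},Z^{(1)}$ and the edges

$$
R_X\overset{\ge}{\to}R_Y,\qquad R_X\to R_Z\leftarrow Y^{(1)}.
$$

It has no self-censoring edge, colluder or self-censoring path. In particular, its full law would be identifiable without monotonicity.

Let $X^{(1)},Z^{(1)},U,B,R_X,R_Z$ be independent fair coins, and let $N$ be a further independent coin with $p(N=1)=\theta\in(0,1)$. Set

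$$
R_Y=BR_X,\qquad\qquad
Y^{(1)}=\begin{cases}U & \text{if } R_X=1,\\ (R_Z+N)\bmod 2 & \text{if } R_X=0.\end{cases}
$$

The variable $Y^{(1)}$ is fair given either value of $R_X$, so it is independent of $R_X$. Moreover, $(X^{(1)},Z^{(1)},B)$ is independent of $(Y^{(1)},R_X,R_Z)$. Hence the full law equals

$$
p(X^{(1)})\,p(Y^{(1)})\,p(Z^{(1)})\,p(R_X)\,p(R_Y\mid R_X)\,p(R_Z\mid R_X,Y^{(1)}),
$$

which is (2). The law satisfies $R_X\ge R_Y$, and every factor is positive at admissible assignments.

Since $Y=\mathrm{NA}$ whenever $R_X=0$, the observed data do not involve $N$, and their law is the same for every $\theta$. However, $p(Y^{(1)}\ne R_Z\mid R_X=0)=\theta$. The full law is therefore not identifiable.
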